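# Descent over spectral factors without the minimum phase constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matrix-valued Kullback–Leibler moment problem for an $m$-dimensional process, with a scalar prior bounded above and away from zero. The dual variable is written as $C^*C$, where $C$ is complex and has $r\ge m$ rows. We show that descent methods do not need $C$ to be minimum phase, even though the cost loses differentiability where the spectrum is singular. From almost every starting point, plain gradient descent with sufficiently small, nonsummable steps converges to a global minimizer. For $r=m$ this is proved for real-analytic priors, which include the rational ones. A variable metric method, supplemented by zero-repelling and curvature steps, converges to the optimal spectrum from every starting point of finite cost. For almost every covariance, this method and gradient descent with a small constant step converge linearly.

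## 1 Introduction

Moment problems with a degree constraint can be solved through a convex dual problem [6, 8], which becomes ill conditioned as the poles of the solution approach the unit circle. Enqvist [7] therefore optimized over minimum phase spectral factors and handled the resulting nonconvexity by continuation. A matrix version appears in [5].

Our starting point is the work of Avventi [3]. It shows that stationary minimum phase factors are optimal, and its main result, Theorem A.5.3, states that descent converges without continuation. There the iterates must remain minimum phase, and the line search must never increase the moment residual. That line search needs a repair, since it may admit no step (Example 3.1). Zhu [12] later proved convergence of a continuation method, and remarked that convergence of gradient-based descent over the factors from an arbitrary feasible point appears hard to guarantee.

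We remove both the constraint and the condition on the residual. Theorem 5.1 proves that unmodified gradient descent with small steps finds a global minimizer from almost every complex factor. Zeros may cross the unit circle along the way. For square factors the theorem assumes a real-analytic prior. Theorem 5.2 covers every starting point of finite cost, at the price of two auxiliary steps. It also contains a corrected form of the theorem of [3], with a linear rate.

The main difficulty is the set on which the spectrum is singular. It meets the sublevel sets, so the usual theorems on gradient descent [9] do not apply. Three facts overcome this:

- A zero near the circle yields an explicit step with a definite decrease of the cost.
- The gradient flow compresses volume at a bounded rate.
- Volume expands when a zero crosses the circle.

Using volume bounds to show that a flow avoids small sets is an idea of Aizenman [2]. We also need nonoptimal stationary points to be saddles. For this we use the second-order test developed for sums of squares by Legat, Yuan and Parrilo [10] and by Blekherman, Sinn, Velasco and Zhang [4].

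## 2 Notation

Integrals with no indicated domain are over the unit circle $\mathbb T$, with normalized Lebesgue measure. Complex matrices form a real Euclidean space with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}XY^*$. Norms, gradients, Hessians and null sets refer to this structure. For a rational matrix function, $W^*(z)=W(1/\bar z)^*$. The letter $c$ denotes positive constants that may change from line to line.

## 3 State-covariance interpolation

Let $G(z)=(zI-A)^{-1}B$, where $A\in\mathbb C^{n\times n}$ has its eigenvalues in the open unit disc, $B\in\mathbb C^{n\times m}$ has full column rank, and $(A,B)$ is reachable. Let $\mathcal L$ be the range of the map $\Gamma(\Phi)=\int G\Phi G^*$ on integrable Hermitian functions. Throughout, the data are a positive definite $\Sigma\in\mathcal L$ and a measurable scalar prior with
$$0<\psi_-\le\Psi\le\psi_+<\infty .$$

Let the rows of $E$ be a basis of the left kernel of $B$, and put $F=EA$. Both matrices are void if $n=m$. By reachability, $aE-bF$ has full row rank for all $(a,b)\neq(0,0)$. Away from the eigenvalues of $A$,
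$$FG(z)=zEG(z),\qquad \operatorname{range}G(z)=\ker(zE-F).\tag{1}$$
In particular $E\Delta E^*=F\Delta F^*$ for every $\Delta\in\mathcal L$.

### 3.1 The optimization problem

The dual of maximizing $\int\Psi\log\det\Phi$ subject to $\Gamma(\Phi)=\Sigma$ is the minimization of the convex function
$$J(\Lambda)=\operatorname{tr}\Lambda\Sigma-\int\Psi\log\det G^*\Lambda G$$
subject to $G^*\Lambda G\ge0$ on $\mathbb T$. Both $G^*\Lambda G$ and $J$ depend only on the projection of $\Lambda$ onto $\mathcal L$, and $\Lambda\mapsto G^*\Lambda G$ is injective on $\mathcal L$.

Fix $r\ge m$. For $C\in\mathbb C^{r\times n}$ write $W=CG$ and $Q=W^*W$. We minimize, with no constraint,
$$f(C)=J(C^*C)=\operatorname{tr}C\Sigma C^*-\int\Psi\log\det Q .$$
The cost is finite exactly when $\det Q\not\equiv0$. It is lower semicontinuous by Fatou's lemma, and its quadratic term dominates at infinity. Its sublevel sets are therefore compact, and it attains a minimum $f_*$.

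Let $\mathcal U$ be the open set of those $C$ for which $Q>0$ on $\mathbb T$, and let $\mathcal Z$ be its complement. On $\mathcal U$ the cost is real-analytic. With the residual $\Delta=\Sigma-\Gamma(\Psi Q^{-1})\in\mathcal L$ and with $Q_Y=G^*(C^*Y+Y^*C)G$, we have $\nabla f=2C\Delta$ and
$$\nabla^2f[Y,Y']=2\operatorname{Re}\operatorname{tr}Y\Delta Y'^*+\int\Psi\operatorname{tr}\big(Q^{-1}Q_YQ^{-1}Q_{Y'}\big).\tag{2}$$

### 3.2 On the minimum phase constraint

For $r=m$, the function $p_C(z)=\det(zI-A)\det CG(z)$ is a polynomial of degree at most $n-m$. The minimum phase set $\mathcal C$ of [3] consists of the factors for which $p_C$ has degree $n-m$ and all its zeros in the open disc. It is open and relatively closed in $\mathcal U$.

The line search of [3] requires $f$ to decrease and $\|\Delta\|^2$ not to increase. These requirements can conflict.

**Example 3.1.** Take $n=m=2$, $A=0$, $B=I$, $\Psi=1$, $\Sigma=2I$, and the ray $C(s)=\operatorname{diag}(1+s,2-s)$, $s\geq 0$. The cost has derivative $-5$ at $s=0$, so the ray is a steepest descent ray for some metric. The cost is below its initial value only for $0<s<1$. However,
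$$\|\Delta\|^2=\big(2-(1+s)^{-2}\big)^2+\big(2-(2-s)^{-2}\big)^2$$
is strictly concave on $[0,1]$, with equal values at the endpoints. No step length is admissible.

Small gradient steps do not keep the iterates in $\mathcal C$ either.

**Example 3.2.** Let $m=1$, $G=(z^{-3},z^{-2},z^{-1})^T$ and $\Psi=1$, and let $\Sigma$ be Toeplitz with first row $(1,0,\frac12)$. Then $p_C=c_1+c_2z+c_3z^2$, and Jensen's formula gives $f=C\Sigma C^*-2\log|c_3|$ on $\mathcal C$. At the boundary point $(0,-2,2)$, the negative gradient of this expression is $(-2,4,-3)$. It moves the zero at $z=1$ outward with speed $\frac12$. Hence the gradient flow leaves $\mathcal C$ in finite time from an open set of starting points.

## 4 Optimizing over arbitrary factors

### 4.1 Zeros near the unit circle

Fix $\rho<1$ larger than the spectral radius of $A$. Suppose that $f(C)<\infty$ and that $\det Q(\lambda)=0$, where $\rho\le|\lambda|\le1$. Let $N_1$ and $N_2$ be the orthogonal projectors onto the orthogonal complements of the ranges of $W(\lambda)$ and $W(1/\bar\lambda)$. By (1), there are unique $\Xi_1,\Xi_2$ with
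$$N_1C=\Xi_1(F-\lambda E),\qquad N_2C=\Xi_2(E-\bar\lambda F).$$
Define
$$Y_1=\Xi_1(F+\lambda E),\qquad Y_2=\Xi_2(E+\bar\lambda F),\qquad \kappa=\sum_{j=1}^2\operatorname{tr}\Xi_jE\Sigma E^*\Xi_j^* .$$
The two pencils have full row rank on a compact set of $\lambda$. Thus $\|Y_j\|\le c\|C\|$ and $\kappa\le c\|C\|^2$, uniformly in $C$ and $\lambda$.

**Lemma 4.1.** For every $t>0$,
$$f(C+tY_1)+f(C+tY_2)-2f(C)\le 2t(1-|\lambda|^2)\kappa+4t^2\kappa-2\psi_-\log(1+t).\tag{3}$$

**Proof.** We first show that every orthogonal projector $\Pi$ of rank $m$ satisfies
$$\operatorname{tr}\Pi(N_1+N_2)\ge1.\tag{4}$$
If $W(\lambda)$ has rank less than $m$, the ranges of $\Pi$ and $N_1$ intersect nontrivially, and (4) follows. Otherwise, since $W(1/\bar\lambda)^*W(\lambda)$ is singular, there is a unit vector $u$ with $N_1u=0$ and $N_2u=u$. As $I-N_1$ has rank $m$,
$$\operatorname{tr}\Pi N_1=\operatorname{tr}(I-N_1)(I-\Pi)\ge u^*(I-\Pi)u,\qquad \operatorname{tr}\Pi N_2\ge u^*\Pi u .$$
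Adding these gives (4).

Put $\varphi(z)=(z+\lambda)/(z-\lambda)$. Almost everywhere on $\mathbb T$ we have $\operatorname{Re}\varphi\ge0$ and, by (1),
$$Y_1G=\varphi N_1W,\qquad Y_2G=\bar\varphi N_2W .$$
The spectrum of $C+tY_j$ is therefore $Q_j=Q+(a-1)W^*N_jW$, where $a=|1+t\varphi|^2\ge1$.

The matrix $V=WQ^{-1/2}$ is an isometry, and $1+(a-1)x\ge a^x$ for $0\le x\le1$. Hence
$$\log\det Q_j-\log\det Q=\log\det\big(I+(a-1)V^*N_jV\big)\ge\operatorname{tr}(VV^*N_j)\log a .$$
Jensen's formula gives $\int\log a=2\log(1+t)$. Summing over $j$ and using (4) produces the last term of (3).

For the quadratic part, note that $N_jY_j=Y_j$, so that $\operatorname{tr}Y_j\Sigma C^*=\operatorname{tr}Y_j\Sigma(N_jC)^*$. Expand this using $E\Sigma E^*=F\Sigma F^*$. The cross terms are skew-Hermitian, and we obtain
$$\sum_j\operatorname{Re}\operatorname{tr}Y_j\Sigma C^*=(1-|\lambda|^2)\kappa .$$
The triangle inequality gives $\sum_j\operatorname{tr}Y_j\Sigma Y_j^*\le4\kappa$. ∎

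Choose $\lambda$ of largest modulus among the zeros with $\rho\le|\lambda|\le1$. We say that $C$ *admits a repelling step* if such a zero exists and
$$(1-|\lambda|^2)\kappa\le\psi_-/2 .$$
The step replaces $C$ by the better of $C+tY_1$ and $C+tY_2$, with $t=\psi_-/(8\kappa+2\psi_-)$.

**Corollary 4.1.** For every $M$ there are $c>0$ and a compact set $\mathcal K\subset\mathcal U$ such that the following hold on $\{f\le M\}$.

1. Each repelling step lowers $f$ by at least $c$.
2. Each $C\notin\mathcal K$ admits a repelling step.
3. Each $C\in\mathcal U\setminus\mathcal K$ satisfies $\|\nabla f(C)\|\ge c$.

**Proof.** On the sublevel set, $\kappa$ has an upper bound $\bar\kappa$. Since $\log(1+t)\ge t-t^2/2$, the right side of (3) is at most $-\psi_-t/2$ for a repelling step. This proves the first claim.

Choose $\rho_1\in(\rho,1)$ with $(1-\rho_1^2)\bar\kappa\le\psi_-/2$. Let $\mathcal K$ consist of the points of the sublevel set for which $\det Q$ has no zero in $\rho_1<|z|<1/\rho_1$. It is compact by Hurwitz's theorem, because $\det Q\not\equiv0$ on the sublevel set. The zeros are symmetric with respect to $\mathbb T$, so the second claim follows.

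Finally, divide (3) by $t$ and let $t\to0$. On $\mathcal U\setminus\mathcal K$ this gives $\langle\nabla f,Y_1+Y_2\rangle\le-\psi_-$, and the $Y_j$ are bounded. ∎

### 4.2 Stationary points

Outside $\mathcal C$, a stationary point need not be optimal. The next statement is proved in the appendix.

**Proposition 4.1.** If $C\in\mathcal U$, $\nabla f(C)=0$ and $\Delta\ne0$, then $\nabla^2f(C)$ has a negative eigenvalue.

If $\Delta=0$, then $C^*C$ is stationary for the convex function $J$, so $C$ is a global minimizer. Conversely, every minimizer lies in $\mathcal U$ by Corollary 4.1, and so has $\Delta=0$ by Proposition 4.1. By strict concavity of $\log\det$, all minimizers have the same spectrum $\hat Q$. The solution of the moment problem is $\Psi\hat Q^{-1}$.

Call a minimizer $C$ *nondegenerate* if $X\mapsto CX$ is injective on $\mathcal L$. Every $C\in\mathcal C$ has this injectivity property [3, Lemma A.5.2].

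**Lemma 4.2.** Near a nondegenerate minimizer,
$$\|\nabla f\|^2\ge c\,(f-f_*).\tag{5}$$
For fixed $G$, $\Psi$, $r$ and almost every positive definite $\Sigma\in\mathcal L$, all minimizers are nondegenerate.

**Proof.** Near such a minimizer, $\|\nabla f\|\ge c\|\Delta\|$. The restriction of $J$ to $\mathcal L$ has gradient $\Delta$ and a positive definite Hessian. Hence $\|\Delta\|^2\ge c(f-f_*)$ nearby, which proves (5).

Let $\sigma(C)$ be the projection of $C^*C$ onto $\mathcal L$. The adjoint of its differential is $X\mapsto2CX$, so a degenerate minimizer is a critical point of $\sigma$. In that case $\Sigma$ is the image of a critical value of $\sigma$ under $\Lambda\mapsto\Gamma(\Psi(G^*\Lambda G)^{-1})$. This is a smooth map from an open subset of $\mathcal L$ to $\mathcal L$, and the critical values form a null set by Sard's theorem. ∎

We call $\Sigma$ *generic* if all minimizers are nondegenerate.

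### 4.3 The singular set

For $r=m$, let the *wall* $\mathcal W$ be the set of $C$ such that $p_C$ has exactly one zero on $\mathbb T$, and this zero is simple. For $r>m$, put $\mathcal W=\emptyset$. In both cases $\mathcal S=\mathcal Z\setminus\mathcal W$ is closed and semialgebraic.

**Lemma 4.3.** The set $\mathcal S$ has real codimension at least two.

**Proof.** Let $r>m$. For fixed $z\in\mathbb T$, the linear map $C\mapsto CG(z)$ is onto. The condition $\operatorname{rank}CG(z)<m$ therefore has real codimension $2(r-m+1)\ge4$. Letting $z$ vary leaves codimension at least three.

Let $r=m$, and choose coordinates with $B=[0\ \ I]^T$. For $C=[K\ \ I]$ we get $p_C=\pm\det(zI-A_{11}+A_{12}K)$, where $(A_{11},A_{12})$ is reachable. By pole placement and scaling, every polynomial of degree $n-m$ is some $p_C$. Thus $C\mapsto p_C$ is a submersion outside a proper complex algebraic set, which has real codimension at least two.

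For $C\in\mathcal S$, the polynomial $p_C$ is zero or is divisible by $(z-z_1)(z-z_2)$ with $z_1,z_2\in\mathbb T$. These polynomials form a set of real codimension at least two, and so does their preimage under a submersion. ∎

**Lemma 4.4.** Let $\Psi$ be real-analytic. Near any point of $\mathcal W$ there are real-analytic functions $\ell,f_-,f_+$, with $\nabla\ell\ne0$, such that
$$\mathcal Z=\{\ell=0\},\qquad f=f_\pm\ \text{ on }\{\pm\ell\ge0\},\qquad f=\min(f_-,f_+).$$
On the wall, the normal velocities $\nu_\pm=-\langle\nabla f_\pm,\nabla\ell\rangle$ satisfy
$$\nu_+>\nu_- .\tag{6}$$

**Proof.** The simple zero $\lambda(C)$ depends holomorphically on $C$. Since $CG(\lambda)$ has rank $m-1$ and $G(\lambda)$ is injective, the differential of $\lambda$ is nonzero. Put $\ell=\log|\lambda|$ and $\lambda=e^{\ell+i\theta}$.

Up to an analytic function of $C$, the cost equals $-2v(\lambda)$, where $v(\lambda)=\int\Psi\log|z-\lambda|$. With $\psi_k=\int\Psi z^{-k}$,
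$$v=-\operatorname{Re}\sum_{k\ge1}\frac{\psi_k}{k}e^{k\ell+ik\theta}\quad(\ell\le0),\qquad v=\psi_0\ell-\operatorname{Re}\sum_{k\ge1}\frac{\psi_k}{k}e^{-k\ell+ik\theta}\quad(\ell\ge0).$$
The $\psi_k$ decay exponentially, so both expressions extend analytically across $\ell=0$. This defines $f_\pm$.

On the wall the two expressions agree, and the $\ell$-derivative of the second exceeds that of the first by $\Psi(e^{i\theta})$. Hence $\nabla f_--\nabla f_+=2\Psi(\lambda)\nabla\ell$ there. This gives (6). It also shows that $f_--f_+$ has the sign of $\ell$ nearby, so $f$ is the smaller of the two functions. ∎

## 5 Descent algorithms

In Sections 5.1 and 5.2 we assume that **either $r>m$, or $r=m$ and $\Psi$ is real-analytic**. We begin with two standard local facts; compare [1, 9, 11].

**Lemma 5.1.** Let $\bar C\in\mathcal U$ be stationary. Every sufficiently small ball $\mathcal B$ about $\bar C$ contains a neighbourhood $\mathcal B'$ of $\bar C$ with the following property. Suppose that a sequence $C_{k+1}=C_k-\alpha_k\nabla f(C_k)$, $\alpha_k>0$, enters $\mathcal B'$, has $f(C_k)\ge f(\bar C)$ for all $k$, and satisfies
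$$f(C_{k+1})\le f(C_k)-\tfrac12\alpha_k\|\nabla f(C_k)\|^2\tag{7}$$
whenever $C_k\in\mathcal B$. Then it remains in $\mathcal B$ and converges. If $\sum\alpha_k=\infty$, its limit is stationary and has cost $f(\bar C)$. The same conclusions hold for a solution of $\dot C=-\nabla f$ that enters $\mathcal B'$ and keeps $f\ge f(\bar C)$.

**Proof.** The Łojasiewicz inequality for analytic functions gives $\|\nabla f\|\ge c|f-f(\bar C)|^{1-\mu}$ near $\bar C$, for some $\mu\in(0,1)$. Put $e_k=f(C_k)-f(\bar C)$. By (7) and concavity,
$$\|C_{k+1}-C_k\|\le c\,(e_k^\mu-e_{k+1}^\mu)$$
while $C_k\in\mathcal B$. The total length after entering $\mathcal B'$ is thus as small as we wish, so the sequence stays in $\mathcal B$ and converges. Since $\sum\alpha_k\|\nabla f(C_k)\|^2<\infty$, nonsummable steps force a stationary limit. The Łojasiewicz inequality then determines its cost. For the flow, use $\|\dot C\|\le-c\,\frac{d}{dt}(f-f(\bar C))^\mu$. ∎

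**Lemma 5.2.** Let $T$ be a $C^1$ map whose derivative at a fixed point is symmetric and has an eigenvalue greater than one. For a small closed ball about that point, the points whose forward orbits stay in the ball form a null set.

**Proof.** Write vectors as $(u,s)$, where $u$ is the component along the eigenvalues of modulus greater than one. Let $a>1$ be the least such modulus. Choose the ball so that $T$ minus its linear part has Lipschitz constant $\epsilon<(a-1)/4$.

If the difference of two points has $\|s\|\le\|u\|$, the difference of their images has $\|u'\|\ge(a-2\epsilon)\|u\|$ and $\|s'\|\le(1+2\epsilon)\|u\|\le\|u'\|$. Hence two distinct points with the same $s$ cannot both stay in the ball. The set in question is closed, and Fubini's theorem applies. ∎

### 5.1 The gradient flow

A *crossing point* is a point of $\mathcal W$ with $\nu_-\nu_+>0$. A *trajectory* is a continuous curve that starts in $\mathcal U$ and solves $\dot C=-\nabla f$ in $\mathcal U$, except at a locally finite set of times at which it passes through a crossing point. Trajectories are unique forward and backward in time.

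Let $[0,\tau(C_0))$ be the maximal interval of the trajectory from $C_0$. The cost is continuous along it, so
$$\int_0^\tau\|\dot C\|^2dt\le f(C_0)-f_* .\tag{8}$$
Let $\mathcal D_t$ be the set of $C_0$ with $\tau>t$ and $C(t)\in\mathcal U$, and write $\phi_t(C_0)=C(t)$.

**Lemma 5.3.** The set $\mathcal D_t$ is open, $\phi_t$ is smooth and injective on it, and
$$\det D\phi_t\ge e^{-c_0t},\qquad c_0=4r\operatorname{tr}\Sigma .$$

**Proof.** Crossing times depend smoothly on $C_0$ by the implicit function theorem. Injectivity is backward uniqueness.

By the Cauchy–Binet formula, $\det Q(z)$ is, for $z\in\mathbb T$, a sum of squared moduli of holomorphic functions of $C$. Its logarithm is plurisubharmonic and so has nonnegative Laplacian. The Laplacian of $\operatorname{tr}C\Sigma C^*$ is $c_0$. Thus $\operatorname{div}(-\nabla f)\ge-c_0$ on $\mathcal U$, and Liouville's formula gives the bound between crossings.

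At a crossing, let $V_{\rm in}$ and $V_{\rm out}$ be the velocities before and after. Differentiating the crossing time shows that a variation $Y$ is replaced by
$$Y+(V_{\rm out}-V_{\rm in})\,\frac{\langle\nabla\ell,Y\rangle}{\nu_{\rm in}} .$$
This map has determinant $\nu_{\rm out}/\nu_{\rm in}$. By (6), the ratio exceeds one for either direction of crossing. ∎

**Proposition 5.1.** For almost every $C_0$, the trajectory exists for all $t\ge0$ and converges to a global minimizer.

**Proof.** The set $\mathcal Z$ is null, so it suffices to consider starting points in $\Omega=\mathcal U\cap\{f<M\}$, for each integer $M$. If $\tau<\infty$, then by (8) the trajectory has finite length. It has a limit $\bar C$ as $t\to\tau$, and maximality forces $\bar C\in\mathcal Z$.

*Limits in $\mathcal S$.* Let $\delta(C)=\operatorname{dist}(C,\mathcal S)$. Choose $b$ with $\log(b/\delta)\ge1$ on $\{f\le M\}$, and put
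$$w=\frac1{\delta\log(b/\delta)} .$$
Within a fixed ball, the $\epsilon$-neighbourhood of a real algebraic set of codimension $k$ has volume $O(\epsilon^k)$ [13]. Apply this to the Zariski closure of $\mathcal S$, which has the same dimension as $\mathcal S$. By Lemma 4.3, the shell $2^{-j-1}<\delta\le2^{-j}$ contributes $O(j^{-2})$ to $\int_\Omega w^2dC$. This integral is therefore finite.

Lemma 5.3 and a change of variables give, for each integer $T$,
$$\int_\Omega\int_0^{\min(\tau,T)}w(C(t))^2\,dt\,dC_0\le Te^{c_0T}\int_\Omega w^2\,dC<\infty .$$
Hence, for almost every $C_0$, the inner integral is finite for all $T$. For almost every $t$,
$$\Big|\frac d{dt}\log\log\frac b{\delta(C(t))}\Big|\le w(C(t))\,\|\dot C(t)\| .$$
By (8) and the Cauchy–Schwarz inequality, the right side is integrable on bounded time intervals. So $\delta$ cannot tend to zero in finite time.

*Limits in $\mathcal W$.* By (6), either $\nu_+>0$ or $\nu_-<0$ throughout a neighbourhood of $\bar C$. One direction of crossing is impossible there. Since directions alternate, the trajectory has only finitely many crossings.

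Suppose that it finally approaches from $\ell<0$; the other case is symmetric. Then $\nu_-(\bar C)\ge0$. If $\nu_-(\bar C)>0$, then $\bar C$ is a crossing point by (6), and the trajectory continues. Thus $\nu_-(\bar C)=0$.

Consider the local map that sends $(s,C')\in\mathbb R\times\mathcal W$ to the point at time $-s$ on the orbit of $-\nabla f_-$ through $C'$. Its differential is singular whenever $\nu_-(C')=0$. By Sard's theorem, $C(t)$ lies in a fixed null set for all $t$ just below $\tau$. Countably many neighbourhoods cover $\mathcal W$, and $t$ may be taken rational. By Lemma 5.3, the corresponding starting points form a null set.

*Infinite time.* We now know that $\tau=\infty$ almost everywhere. By (8), $\nabla f$ tends to zero along a sequence of times tending to infinity. Corollary 4.1 provides a stationary accumulation point in $\mathcal K$, and by Lemma 5.1 the trajectory converges to it.

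At a nonoptimal stationary point, the time-one map has derivative $e^{-\nabla^2f}$. By Proposition 4.1, Lemma 5.2 applies there. The interiors of countably many of the resulting balls cover all such points. A trajectory converging to one of these points lies, at some integer time, in one of countably many null sets. Lemma 5.3 completes the proof. ∎

### 5.2 Convergence of gradient descent

Consider the iteration
$$C_{k+1}=C_k-\alpha_k\nabla f(C_k)=C_k-2\alpha_kC_k\big(\Sigma-\Gamma(\Psi Q_k^{-1})\big).\tag{9}$$
Should an iterate lie exactly on $\mathcal W$, either of $\nabla f_\pm$ may be used.

The step can be selected by the following *restart rule*. Run (9) with a constant step, initially $a$. If an iterate lies outside $\mathcal U$ or (7) fails, halve the step and return to $C_0$.

**Theorem 5.1.** Let $r>m$, or let $r=m$ and $\Psi$ be real-analytic.

1. For almost every $C_0\in\mathbb C^{r\times n}$ there is $\bar\alpha>0$ such that, whenever $0<\alpha_k\le\bar\alpha$ and $\sum\alpha_k=\infty$, the sequence (9) is well defined and converges to a global minimizer.
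2. For all but countably many $a>0$, and for almost every $C_0$, the restart rule restarts finitely often and its last run converges to a global minimizer.

In both cases $\Psi Q_k^{-1}$ converges uniformly on $\mathbb T$ to the solution of the moment problem. If $\Sigma$ is generic and $\inf\alpha_k>0$, then $f(C_k)$ and $C_k$ converge geometrically.

**Proof.** Take $C_0$ as in Proposition 5.1, and let $\bar C$ be the limit of its trajectory. Choose $\mathcal B$ and $\mathcal B'$ as in Lemma 5.1, and $T$ with $C(T)$ in the interior of $\mathcal B'$. Place $C_k$ at time $\alpha_0+\dots+\alpha_{k-1}$ and interpolate linearly.

We claim that this polygon converges to the trajectory, uniformly on $[0,T]$, as $\sup\alpha_k\to0$. Between crossings, this is the convergence of Euler's method with vanishing initial error. Consider a crossing at time $t_1$, say with $\nu_\pm>0$. In a small ball about $C(t_1)$, both fields $-\nabla f_\pm$ are bounded and
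$$\langle-\nabla f_\pm(C'),\nabla\ell(C'')\rangle\ge c$$
for all $C',C''$ in the ball. There the polygon has bounded speed, and $\ell$ increases along it at rate at least $c$. Convergence at times before $t_1$ thus implies convergence at $t_1$, and $\ell>0$ after time $t_1+o(1)$. From then on, while in the ball, the polygon is Euler's method for $-\nabla f_+$ with initial error $o(1)$. The claim follows by induction over the finitely many crossings.

For small steps, some iterate therefore lies in $\mathcal B'$, and (7) holds in $\mathcal B$ by Taylor's formula. Lemma 5.1 proves the first assertion.

For small steps, (7) also holds before time $T$. Indeed, that part of the trajectory is covered by finitely many balls on which $f$ is smooth or equals $\min(f_-,f_+)$. In the second case, apply Taylor's formula to the branch that is active at $C_k$. It bounds $f(C_{k+1})$ from above.

For the second assertion we use generic step sizes, as in [11]. On each component of $\mathcal U$, the analytic function $\det(I-\alpha\nabla^2f)$ vanishes identically for at most finitely many $\alpha$. Exclude the countably many $a$ for which some $a2^{-j}$ is such a value. For the remaining steps, the map $C\mapsto C-\alpha\nabla f(C)$ is a local diffeomorphism outside a null set, so preimages of null sets are null. Combine this with Proposition 4.1, Lemma 5.2 and a countable cover, as before. For almost every $C_0$, no run meets $\mathcal Z$ or converges to a nonoptimal stationary point.

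Since (7) always holds for small steps, some run never restarts. Along it $\sum\|\nabla f(C_k)\|^2<\infty$. By Corollary 4.1 it has a stationary accumulation point in $\mathcal U$, and by Lemma 5.1 it converges to that point. The limit must be optimal.

Uniform convergence of the spectra follows from $\hat Q>0$. For generic $\Sigma$, (5) and (7) eventually give
$$f(C_{k+1})-f_*\le(1-c\alpha_k)\big(f(C_k)-f_*\big).$$
The rate for the iterates follows from $\|C_{k+1}-C_k\|^2\le2\alpha_k(f(C_k)-f_*)$. ∎

Complex factors matter even for real data. In Example 3.2, change the first row of $\Sigma$ to $(1,0,-\frac12)$. For small real $x,y,u$,
$$f(x,1+y,u)=1+2y^2+x^2+xu+u^2+O(\|(x,y,u)\|^3).$$
Thus $(0,1,0)$ attracts an open set of real starting points, although $\Delta=\Sigma-I\neq0$ there.

### 5.3 Arbitrary starting points

We now allow any $r\ge m$ and any prior as in Section 3. Fix $\eta,\gamma\in(0,1)$ and symmetric operators $B_k$ with $0<\beta_-I\le B_k\le\beta_+I$. To *backtrack* means to take the first admissible $\alpha$ among $1,\gamma,\gamma^2,\dots$.

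If $C_k$ admits a repelling step, the method takes it. Otherwise it keeps the better of the following candidates.

- **Gradient candidate.** With $P_k=-B_k^{-1}\nabla f(C_k)$, backtrack until
$$f(C_k+\alpha P_k)\le f(C_k)+\eta\alpha\langle\nabla f(C_k),P_k\rangle .$$
- **Curvature candidate.** If the least eigenvalue $-\mu_k$ of $\nabla^2f(C_k)$ is negative, take a corresponding unit eigenvector $V_k$ with $\langle\nabla f(C_k),V_k\rangle\le0$. Backtrack until
$$f(C_k+\alpha V_k)\le f(C_k)-\alpha^2\mu_k/4 .$$

**Theorem 5.2.**

1. For every $C_0$ of finite cost, the method is well defined and takes finitely many repelling steps. Moreover $f(C_k)\to f_*$, and $Q_k\to\hat Q$ uniformly on $\mathbb T$. If $\Sigma$ is generic, $f(C_k)$ converges geometrically.
2. Let $r=m$ and $C_0\in\mathcal C$. Omit the curvature candidate and reject trial points outside $\mathcal C$. Then, for every positive definite $\Sigma\in\mathcal L$, the iterates stay in $\mathcal C$ and converge geometrically to a global minimizer.

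**Proof.** Apply Corollary 4.1 with $M=f(C_0)$. There are at most $(M-f_*)/c$ repelling steps, and all other steps start in $\mathcal K$. On a neighbourhood of $\mathcal K$, the first three derivatives of $f$ are bounded. By Taylor's formula, the two searches accept some $\alpha\ge c$ and some $\alpha\ge c\mu_k$, respectively. Setting $\mu_k=0$ when the Hessian is positive semidefinite, we get
$$f(C_k)-f(C_{k+1})\ge c\max\big(\|\nabla f(C_k)\|^2,\ \mu_k^3\big)\tag{10}$$
for all large $k$.

Every accumulation point is thus a stationary point in $\mathcal K$ with positive semidefinite Hessian. It is a minimizer by Proposition 4.1. For generic $\Sigma$, (5) holds uniformly near the compact set of minimizers, and (10) gives the rate.

If $C\in\mathcal C$, then $N_2=0$, so a repelling step moves to $C+tY_1$. This multiplies $p_C$ by a power of $1+t\varphi$, which moves zeros from $\lambda$ to $\lambda(1-t)/(1+t)$. The new factor is again in $\mathcal C$.

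The set $\mathcal K\cap\mathcal C$ is compact, so rejecting points outside $\mathcal C$ preserves a lower bound on $\alpha$. Hence (10) holds without the term $\mu_k^3$. Accumulation points lie in $\mathcal C$ and satisfy $C\Delta=0$. By injectivity, they are nondegenerate minimizers. Now (5) and (10) show that $f(C_k)-f_*$ and $\|\nabla f(C_k)\|$ decay geometrically. Finally, $\|C_{k+1}-C_k\|\le\|\nabla f(C_k)\|/\beta_-$ for large $k$. ∎

## 6 Conclusions

Gradient descent over complex spectral factors needs no minimum phase constraint, no continuation and no control of the residual. With small steps it converges to the optimum from almost every starting point. This holds for square factors with an analytic prior, and for any prior bounded above and away from zero once a row is added. Repelling and curvature steps extend convergence to every starting point of finite cost.

The threshold $\bar\alpha$ depends on the starting point, and we have given no explicit bound on it or on the rates. We also leave open whether Theorem 5.1 holds for square factors with a merely measurable prior.

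## Appendix

### Proof of Proposition 4.1

We have $C\Delta=0$ and $\Delta\ne0$. Following the test in [10] and [4, Theorem 1.4], we look for $Y$ with
$$Q_Y=0,\qquad \operatorname{tr}Y\Delta Y^*\le0,\qquad Y\Delta\ne0.\tag{11}$$
By (2), such a $Y$ has $\nabla^2f[Y,Y]\le0$ and $\nabla^2f[Y,Y\Delta]=2\|Y\Delta\|^2>0$. This is impossible for a positive semidefinite form.

**Reduction to matrix equations.** Put $P=E-F$ and $R=E+F$. By (1),
$$P\Delta R^*+R\Delta P^*=0,\qquad G^*(P^*XR+R^*XP)G=0\quad\text{for all }X .$$
Since $C\in\mathcal U$, it is injective on $\ker P$, and on $\ker(R-sP)$ for every imaginary $s$. Hence the stacked matrix $\begin{bmatrix}P\\C\end{bmatrix}$ is injective, and $R=ZP+KC$ for some $Z,K$. Let the $r-m$ rows of $[h\ \ g]$ be a basis of its left kernel, so that $hP+gC=0$.

The matrix $D=P\Delta P^*$ is nonzero, by injectivity and $C\Delta=0$. It satisfies
$$ZD+DZ^*=0,\qquad hD=0.\tag{12}$$
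Suppose that a Hermitian $X$ and a matrix $T$ satisfy
$$XZ+Z^*X=h^*T+T^*h.\tag{13}$$
Put $Y_0=K^*X-g^*T$ and $Y=Y_0P$. Then $C^*Y+Y^*C=P^*XR+R^*XP$, so $Q_Y=0$. To obtain (11), it remains to arrange that $\operatorname{tr}Y_0DY_0^*\le0$ and $Y_0D\ne0$. We may change basis by multiplying $P$ and $R$ on the left by the same invertible matrix.

**The case $r=m$.** Here $h,g,T$ are void and the stacked matrix is invertible. If $Zx=sx$ with $x\neq0$, the solution of $Py=x$, $Cy=0$ lies in $\ker(R-sP)$. So $s$ is not imaginary.

Write $Z=\operatorname{diag}(Z_+,Z_-)$, with spectra in the open right and left half planes. By (12), $D$ has the first form below, and (13) holds for any $X$ of the second form:
$$D=\begin{bmatrix}0&D_1\\D_1^*&0\end{bmatrix},\quad Z_+D_1=-D_1Z_-^*;\qquad X=\begin{bmatrix}0&U^*\\U&0\end{bmatrix},\quad UZ_+=-Z_-^*U .$$

In Jordan bases for $Z_+$ and $-Z_-^*$, some block of $D_1$ is nonzero. It intertwines two Jordan blocks, which must have the same eigenvalue. Between these blocks there is an intertwiner in the reverse direction that is injective or surjective. Take it as the only nonzero block of $U$. Then $UD_1\neq0$ or $D_1U\ne0$, so $XD\ne0$.

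Replacing $U$ by $iU$ changes the sign of $XDX$. We may therefore assume that $\operatorname{tr}K^*XDXK\le0$.

Since $Z^*XD=XDZ^*$, the range of $XD$ contains an eigenvector $\xi$ of $Z^*$, say $Z^*\xi=s\xi$. If $K^*XD=0$, then $K^*\xi=0$ and $R^*\xi=sP^*\xi$. This contradicts the full row rank of the pencil. Hence $Y_0D\ne0$.

**The case $r>m$.** We may replace $(Z,K)$ by $(Z+Lh,K+Lg)$ for any $L$. This assigns the observable eigenvalues of $(h,Z)$ freely. By (12), the range of $D$ is $Z$-invariant and unobservable. In a suitable basis we thus have
$$Z=\operatorname{diag}(Z_0,Z_1),\qquad h=[0\ \ h_1],\qquad D=\operatorname{diag}(D_0,0),\qquad K=\begin{bmatrix}K_0\\K_1\end{bmatrix},$$
where $Z_1$, possibly void, shares no eigenvalue with $Z_0$ or $-Z_0^*$.

Choose an eigenvector $x\in\operatorname{range}D_0$, with $Z_0x=sx$. We can write $(x,0)=Py$ with $y\in\operatorname{range}\Delta$. Then $Cy=0$ and $Ry=sPy$, so $s$ is not imaginary. Let $\pi$ be the spectral projector of $Z_0$ at $s$. Since $s+\bar s\ne0$, (12) gives $\pi D_0\pi^*=0$.

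Choose $T_0=T_0\pi$ with $u=T_0x\ne0$. Let $U$ be the unique solution of
$$UZ_0+Z_1^*U=h_1^*T_0 .$$
Uniqueness gives $U=U\pi$. The matrices $X=\begin{bmatrix}0&U^*\\U&0\end{bmatrix}$ and $T=[T_0\ \ 0]$ satisfy (13). The first block column of $Y_0$ is $H=K_1^*U-g^*T_0$, and $H=H\pi$. Therefore $Y_0DY_0^*=0$.

Suppose that $Hx=0$, and put $\xi=(0,Ux)$. Then $Z^*\xi=-s\xi+h^*u$ and $K^*\xi=g^*u$, so
$$R^*\xi=-sP^*\xi+(hP+gC)^*u=-sP^*\xi .$$
Full row rank gives $\xi=0$. Then $h^*u=0$ and $g^*u=0$, which forces $u=0$, a contradiction. Hence $Y_0D\ne0$. ∎
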